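\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\sett}{\mathbf{Set}}
\newcommand{\bool}{\mathbf{Bool}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\cc}{\mathfrak{c}}

\title{Constructive Classification, Cryptomorphism,\\ and Morita Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concept of set-theoretic type theory comes with a notion of isomorphism, and hence with a classification problem, but with no notion of homomorphism. We show that for many standard concepts the homomorphisms can be recovered from the classification problem once excluded middle is dropped. Consider two finite Horn theories, one of which satisfies a condition that we call tameness. Suppose that intuitionistic type theory proves a parameter-free formula to be a one-to-one correspondence between their isomorphism classes of models. Then the correspondence is induced by an equivalence between their categories of models. Conversely, every equivalence arises in this way. The formula may be of any order and is not assumed to act on homomorphisms, or even on isomorphisms. We prove tameness for groups, rings, commutative rings, modules, monoids, lattices, Boolean algebras and all finite relational Horn theories. An example with infinitely many symbols shows that the reconstruction can fail without tameness.
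\end{abstract}

\section{Introduction}

Vector spaces over the field with two elements are classified by their dimension, and so are vector spaces over the field with three elements. The two concepts have the same classification, yet nobody regards them as one concept. Boolean algebras and Boolean rings also have the same classification, and everybody regards them as one concept. What separates the two cases? Here we argue that it is the logic used in the proof. The second correspondence is constructive and the first is not.

McAllester \cite{MathZero} takes the classification of instances up to isomorphism to be the objective of mathematics, and gives a type theory in which every concept carries a notion of isomorphism (see also \cite{McBourbaki}). Adopting a term that goes back to Birkhoff \cite{Birkhoff}, he calls two concepts cryptomorphic when well-formed expressions translate back and forth between them. Homomorphisms play no part in this account. The same was true for Bourbaki \cite[Chapter IV]{Bourbaki}, for whom a species of structure determines its isomorphisms while its morphisms have to be supplied separately. Algebraists use a different test for sameness. Two theories are Morita equivalent if their categories of models and homomorphisms are equivalent.

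In classical logic a correspondence between classifications says almost nothing about homomorphisms. Adding a point classifies pointed sets by sets, although the two categories are inequivalent. A definition by cases exchanges the cyclic group of order three with the infinite cyclic group and leaves all other groups alone.

Our main result is that, for tame Horn theories, nothing of this kind survives the removal of excluded middle. Every provable one-to-one correspondence between the isomorphism classes of a tame finite Horn theory and those of any other finite Horn theory comes from a Morita equivalence, and conversely. For instance, the only provable permutation of the isomorphism classes of groups is the identity. For rings there are exactly two, the identity and passage to the opposite ring.

The proof uses Kripke models, in which a homomorphism appears as a single structure changing over time. The difficulty is that a higher-order formula is not evaluated one moment at a time. Its value at a moment depends on the whole future. So a correspondence does turn homomorphisms into homomorphisms, but there is no evident reason why the source of the new homomorphism should depend only on the source of the old one. We show that any failure is measured by a subfunctor of the identity with two strong properties. Tameness says that no proper subfunctor has these properties, and this can be checked by ordinary algebra.

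In topos theory, Morita equivalence is characterized by equivalences between categories of models that are natural in all geometric morphisms \cite{Elephant}. There both the action on homomorphisms and the moment-by-moment evaluation are hypotheses. Here they are conclusions. The closest earlier results that we know concern truth values and bare types. Higgs showed that every injective map of the set of truth values to itself is an involution (see \cite{Omega}). Darni\`ere and Junker \cite{DJ} showed that the automorphisms of a finitely generated free Heyting algebra permute its generators. Booij, Escard\'o, Lumsdaine and Shulman \cite{BELS} built automorphisms of a type universe from excluded middle, and derived excluded middle from automorphisms of certain kinds. We know of no earlier theorem that recovers the homomorphisms of an algebraic concept from its isomorphism relation. We use Shulman's semantics for unbounded quantifiers \cite{Shulman} and the old device of adding nodes beneath a Kripke model \cite{Smorynski}.

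Section~\ref{sec:overview} states the results. Section~\ref{sec:semantics} gives the semantics and reduces the problem to one about diagrams in a category. Section~\ref{sec:main} solves that problem and proves the main theorem. Section~\ref{sec:tame} proves tameness for the concepts listed above and gives the counterexample.

\section{An Overview of Constructive Classification}
\label{sec:overview}

This section describes the language, defines correspondences and tameness, and states the two theorems. Our own reasoning is classical throughout. It takes place in ZFC with a Grothendieck universe $V$, as in \cite{MathZero}, and ``small'' means belonging to $V$.

\subsection{The Language}

We use the constructs of \cite{MathZero}: the class $\sett$, the set $\bool$, pair types, function types, subtypes, equality between elements of a set, and quantifiers over sets and classes. We read them intuitionistically. Thus $\bool$ is the set of all truth values, all connectives and both quantifiers are primitive, and excluded middle is not assumed.

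To fix a proof system we treat these constructs as the usual abbreviations in intuitionistic structural set theory \cite{Shulman}. This is the theory of a constructively well-pointed topos with natural numbers, with separation and collection for all formulas. It has power sets and unique choice, and it has no equality between abstract sets. \emph{Provable} will mean provable in this theory. The exact strength of the theory will turn out not to matter.

A \emph{Horn theory} has a many-sorted signature of function and relation symbols, and axioms of the form
$$\forall \bar{x}\;(\alpha_1\wedge\cdots\wedge\alpha_k\Rightarrow\beta)$$
where $k\geq 0$ and the $\alpha_i$ and $\beta$ are atomic. It is \emph{finite} if it has finitely many sorts, symbols and axioms. A finite Horn theory $T$ is described by a structure type $\sigma$. We write $x=_\sigma x'$ for the formula saying that there exists an isomorphism from $x$ to $x'$. We write $\Mod(T)$ for the category of small models of $T$ and their homomorphisms. Empty carriers are allowed.

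\subsection{Correspondences}

\begin{definition}
Let $T$ and $T'$ be finite Horn theories with structure types $\sigma$ and $\tau$. Let $\Phi(x,y)$ be a formula whose only free variables are $x\!:\!\sigma$ and $y\!:\!\tau$. We call $\Phi$ a \emph{provable correspondence} if the following sentences are provable.
\begin{gather*}
\forall x\;\exists y\;\Phi(x,y)\qquad\qquad \forall y\;\exists x\;\Phi(x,y)\\
\forall x,x',y,y'\;\;\bigl(\Phi(x,y)\wedge\Phi(x',y')\;\Rightarrow\;(x=_\sigma x'\Leftrightarrow y=_\tau y')\bigr)
\end{gather*}
We call $\Phi$ a \emph{valid correspondence} if they hold in every presheaf topos.
\end{definition}

A correspondence solves the classification problem for each concept in terms of the other. A constructive cryptomorphism gives one: if $F$ and $G$ are definable operations for which $G(F(x))=_\sigma x$ and $F(G(y))=_\tau y$ are provable, take $\Phi$ to be $F(x)=_\tau y$. A correspondence asks for less, since it need not name a particular $y$ or act on isomorphisms.

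Every provable correspondence is valid. This remains so if the proof uses further axioms true in all presheaf toposes, such as countable choice.

\subsection{Tame Concepts}

Let $\K$ be a category. By a \emph{subfunctor} $J$ we always mean a subfunctor of the identity. It assigns to each object $X$ a subobject $j_X:JX\to X$ so that every arrow $X\to Y$ carries $JX$ into $JY$. The commutator subgroup is an example. The operation $J$ is monotone on the subobjects of $X$, and iterating it gives a chain $X\geq JX\geq J^2X\geq\cdots$.

\begin{definition}
A subfunctor $J$ is \emph{elusive} if the following hold for every object $X$.
\begin{itemize}
\item[(E1)] If $g$ is an automorphism of $X$ and $g\,j_X=j_X$, then $g=\id$.
\item[(E2)] If $JX\neq X$, then there are infinitely many subobjects $A$ of $X$ such that $A\geq J^nX$ for some $n$.
\end{itemize}
The category $\K$ is \emph{tame} if its only elusive subfunctor is the identity. A theory $T$ is tame if $\Mod(T)$ is tame.
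\end{definition}

\subsection{The Results}

\begin{theorem}[Classification Theorem]
\label{thm:main}
Let $T$ and $T'$ be finite Horn theories with $T$ tame.
\begin{itemize}
\item[(a)] For every valid correspondence $\Phi$ there is an equivalence of categories $E:\Mod(T)\to\Mod(T')$ such that, for all models $M$ and $M'$,
$$\Phi(M,M')\mbox{ is true}\quad\mbox{if and only if}\quad M'\cong E(M).$$
\item[(b)] Every equivalence $\Mod(T)\to\Mod(T')$ arises in this way from a provable correspondence.
\end{itemize}
In particular, a provable correspondence exists if and only if $T$ and $T'$ are Morita equivalent.
\end{theorem}

The proof shows that $\Phi$ also agrees with $E$ in all rooted presheaf models, and that this determines $E$ up to natural isomorphism. We do not claim that the agreement of $\Phi$ with $E$ is itself provable.

\begin{theorem}[Tameness Theorem]
\label{thm:tame}
The following are tame.
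\begin{itemize}
\item[(a)] Every finite Horn theory without function symbols, such as partial orders, equivalence relations, and graphs with loops allowed.
\item[(b)] Every one-sorted equational theory whose free algebra on one generator is finite, such as lattices, Boolean algebras and quandles.
\item[(c)] Modules over any ring, Lie rings, groups, and every variety of groups.
\item[(d)] Magmas, semigroups and monoids, and their commutative versions.
\item[(e)] Rings and commutative rings, both with unit.
\end{itemize}
\end{theorem}

Together the theorems turn questions about arbitrary constructive definitions into questions of algebra. Every self-equivalence of the category of groups is isomorphic to the identity \cite[Chapter 1, Exercises]{Freyd}. So a provable correspondence from groups to groups relates two groups exactly when they are isomorphic. Every self-equivalence of the category of rings is isomorphic to the identity or to the opposite-ring functor \cite{CB}. So a provable correspondence from rings to rings defines either isomorphism or anti-isomorphism. For finitely presented rings $R$ and $S$, there is a provable correspondence between $R$-modules and $S$-modules exactly when $R$ and $S$ are Morita equivalent rings. This rules out the vector space example of the introduction.

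\section{A Precise Semantics}
\label{sec:semantics}

We first list the properties of presheaf semantics that we need. We then extract from a valid correspondence an object that no longer mentions logic.

\subsection{Frames and Diagrams}

A \emph{frame} is a small category, and its objects are \emph{nodes}. A frame is \emph{rooted} if it has an initial object. A full subcategory is \emph{open} if every arrow that starts in it also ends in it. A \emph{diagram} on a frame $C$ is a functor with domain $C$. If $C$ is open in $C_1$ and $H$ is a diagram on $C_1$ with $H|C\cong D$, then conjugating by this isomorphism gives a diagram isomorphic to $H$ whose restriction is exactly $D$. We call this \emph{transport}.

The models of a Horn theory $T$ in the presheaf topos $\sett^C$ are the diagrams $C\to\Mod(T)$. We write $C\Vdash\Psi$ when the sentence $\Psi$, which may have such diagrams as parameters, holds in the stack semantics of $\sett^C$. This is Kripke--Joyal semantics extended to quantifiers over $\sett$. It is sound for our proof system \cite[Sections 7 and 9]{Shulman} and has the following properties.

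\begin{itemize}
\item[(F1)] The relation $\Vdash$ is invariant under isomorphisms of frames and of parameters.
\item[(F2)] If $C$ is open in $C_1$ and $C_1\Vdash\Psi$, then $C\Vdash\Psi$ with the parameters restricted to $C$.
\item[(F3)] If $C$ is rooted and $C\Vdash\exists y\,\Psi(y)$, then there is a witness $y$ in $\sett^C$ with $C\Vdash\Psi(y)$. In particular, on a rooted frame $C\Vdash D=_\sigma D_1$ if and only if $D\cong D_1$.
\item[(F4)] On the frame with one node and one arrow, $\Vdash$ is ordinary truth in $V$.
\end{itemize}

Property (F2) is stability under pullback, since $\sett^C$ is the slice of $\sett^{C_1}$ over a subterminal object. Property (F3) holds because the terminal object of $\sett^C$ is then representable, so that every cover of it splits.

\subsection{The Matching Lemma}

\begin{definition}
A \emph{matching} between categories $\K$ and $\K'$ gives, for every frame $C$, a bijection between the isomorphism classes of diagrams $C\to\K$ and those of diagrams $C\to\K'$. We write $D\sim D'$, and call $D$ and $D'$ \emph{partners}, when their classes correspond. We require that $D\sim D'$ implies $Di\sim D'i$ whenever $i$ is an isomorphism from a frame onto an open subframe of the domain of $D$.
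\end{definition}

\begin{lemma}[Matching Lemma]
For every valid correspondence $\Phi$ there is a matching between $\Mod(T)$ and $\Mod(T')$ such that, on each rooted frame $C$, we have $D\sim D'$ if and only if $C\Vdash\Phi(D,D')$.
\end{lemma}

\begin{proof}
On a rooted frame the relation $C\Vdash\Phi(D,D')$ is a bijection of isomorphism classes, by validity, (F1) and (F3). On an arbitrary frame $C$, put $D\sim D'$ if $C$ is open in some rooted frame $C_1$ carrying extensions $D_1$ of $D$ and $D_1'$ of $D'$ with $C_1\Vdash\Phi(D_1,D_1')$. By (F2) this is the given relation when $C$ is rooted. It is invariant under isomorphism by transport and (F1), and it is preserved by restriction along isomorphisms onto open subframes.

Every $D$ has a partner. Adjoin a new initial node to $C$, extend $D$ by placing the initial model of $T$ there, take a partner on this rooted frame, and restrict it.

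The partner is unique up to isomorphism. Suppose that two partners of $D$ are witnessed by $(C_1,D_1,D_1')$ and $(C_2,D_2,D_2')$, where we may assume $C_1\cap C_2=C$. No arrow leaves $C$, so $C_1\cup C_2$ is a frame in which $C_1$ and $C_2$ are open. Let $H'$ be a partner of the diagram $D_1\cup D_2$. For $k=1,2$ we have $D_k\sim H'|C_k$, and since $C_k$ is rooted this gives $H'|C_k\cong D_k'$. Hence $D_1'|C\cong H'|C\cong D_2'|C$.

The same arguments apply with $T$ and $T'$ exchanged.
\end{proof}

\section{From Classification to Homomorphisms}
\label{sec:main}

In this section we fix a matching between locally small categories $\K$ and $\K'$. We assume that $\K$ is well-powered, so that the set $\Sub(X)$ of subobjects of each object can be indexed by a small set.

Section~\ref{sec:symmetry} shows that a matching preserves monomorphisms. Section~\ref{sec:subfunctor} constructs a subfunctor $J$ that measures its failure to preserve isomorphisms. Sections~\ref{sec:faithful} and~\ref{sec:counting} show that $J$ is elusive. Sections~\ref{sec:natural} and~\ref{sec:reconstruction} build an equivalence when $J$ is the identity.

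\subsection{Adding a Node}

Suppose that $D\sim D'$ on $C$ and that $C$ is open in $C_1$. If $D_1$ extends $D$ to $C_1$, then any partner of $D_1$ restricts to a diagram isomorphic to $D'$. By transport, $D_1$ has a partner that extends $D'$. The same holds with the two sides exchanged. So we may extend either diagram as we please and then extend the other \emph{to match}. We usually keep the names $D$ and $D'$ for the extensions.

For a functor $W:C\to\sett$ let $C[W]$ be $C$ together with one new node $r$. The arrows $r\to c$ are the elements of $W(c)$, and the only arrow into $r$ is its identity. Then $C$ is open in $C[W]$. An extension of $D$ to $C[W]$ is a \emph{$W$-cone} over $D$. This is an object $Y$ with arrows $u_w:Y\to D(c)$ for $w\in W(c)$ such that $D(f)u_w=u_{fw}$.

We often present $W$ by generators and relations, and speak of adding a node with certain outgoing arrows subject to certain equations. A cone is then an object with corresponding arrows that satisfy those equations.

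\subsection{The Symmetry Lemma}
\label{sec:symmetry}

Let $s$ be a natural automorphism of $W$. A $W$-cone $u$ is \emph{fixed} by $s$ if $u_{sw}=u_w$ for all $w$.

\begin{lemma}[Symmetry Lemma]
Let $D\sim D'$. Then $s$ fixes every $W$-cone over $D$ if and only if it fixes every $W$-cone over $D'$. Consequently, for each arrow $f$ of the frame, $D(f)$ is monic if and only if $D'(f)$ is monic.
\end{lemma}

\begin{proof}
Suppose that $s$ fixes every $W$-cone over $D'$, and let $u$ be a $W$-cone over $D$. Extend $D$ to a diagram $D_1$ on $C[W+W]$ by using $u$ on both copies of $W$. Extend $D'$ to a matching diagram $D_1'$. Let $\hat{s}$ be the automorphism of $C[W+W]$ that acts by $s$ on the first copy of $W$ and fixes everything else.

By hypothesis $D_1'\hat{s}=D_1'$. Hence $D_1\hat{s}$ and $D_1$ are both partners of $D_1'$, and there is a natural isomorphism $\alpha:D_1\to D_1\hat{s}$. Naturality at the two copies of $w\in W(c)$ gives
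$$\alpha_c\,u_w=u_{sw}\,\alpha_r\qquad\mbox{and}\qquad\alpha_c\,u_w=u_w\,\alpha_r.$$
Since $\alpha_r$ is invertible, $u_{sw}=u_w$. The converse is symmetric.

Given $f:c\to d$, let $W$ have generators $a,b\in W(c)$ and the relation $fa=fb$, and let $s$ exchange $a$ and $b$. Then $s$ fixes every $W$-cone over a diagram exactly when the diagram sends $f$ to a monomorphism.
\end{proof}

\subsection{The Subfunctor Lemma}
\label{sec:subfunctor}

\begin{definition}
A \emph{phantom} is an arrow of $\K$ of the form $D(f)$, where $D\sim D'$ and $D'(f)$ is invertible.
\end{definition}

Identity arrows are phantoms. By the symmetry lemma every phantom is monic, and so represents a subobject of its codomain.

\begin{lemma}[Subfunctor Lemma]
Each object $X$ of $\K$ has a least subobject $JX$ represented by a phantom, and $J$ is a subfunctor.
\end{lemma}

\begin{proof}
Consider a small family of phantoms $m_i:Y_i\to X_i$ and arrows $x_i:X\to X_i$. We claim that there is a phantom $m$ into $X$ such that each $x_im$ factors through $m_i$.

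Write $m_i=D_i(f_i)$ with $f_i:c_i\to d_i$, where a partner of $D_i$ inverts $f_i$. Let $D$ be the union of the $D_i$ on the disjoint union of their frames, and let $D'$ be a partner of $D$. Each summand is open, so $D'$ inverts every $f_i$.

Add a node $p$ with arrows $e_i:p\to d_i$ and no equations. Put $D(p)=X$ and $D(e_i)=x_i$, and extend $D'$ to match. Next add a node $q$ with arrows $g:q\to p$ and $h_i:q\to c_i$ subject to $f_ih_i=e_ig$. Put
$$D'(q)=D'(p),\qquad D'(g)=\id,\qquad D'(h_i)=D'(f_i)^{-1}D'(e_i),$$
and extend $D$ to match. Then $m=D(g)$ is a phantom and $x_im=m_iD(h_i)$. This proves the claim.

Apply the claim with all $x_i=\id_X$ and with one phantom $m_i$ for each subobject of $X$ that is represented by a phantom. This gives the least such subobject $JX$. Now apply it to a single arrow $x:X\to X_1$ and a phantom representing $JX_1$. We obtain a phantom into $X$ that $x$ carries into $JX_1$. By minimality $x$ carries $JX$ into $JX_1$.
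\end{proof}

For the next two lemmas fix an object $X$. Fix also partners $D\sim D'$ on a frame $C$ and an arrow $f:c\to d$ such that $D'(f)$ is invertible, $D(d)=X$, and $j=D(f)$ represents $JX$.

\subsection{The Faithfulness Lemma}
\label{sec:faithful}

\begin{lemma}[Faithfulness Lemma]
The subfunctor $J$ satisfies (E1).
\end{lemma}

\begin{proof}
Let $g$ be an automorphism of $X$ with $gj=j$. Enlarge $C$ to a frame $C_1$ with one new node $p$ whose endomorphisms form an infinite cyclic group generated by $\gamma$. The arrows from $p$ to an old node $e$ are the formal composites $k\varepsilon\gamma^n$, where $n\in\Z$, $\varepsilon:p\to d$ is new, and $k:d\to e$ is an arrow of $C$. There are no arrows from old nodes to $p$, so $C$ is open in $C_1$. Put $D(p)=X$, $D(\gamma)=g$ and $D(\varepsilon)=\id$, and extend $D'$ to match.

Let $W:C_1\to\sett$ have generators $a\in W(p)$ and $b_n\in W(c)$ for $n\in\Z$, with relations $fb_n=\varepsilon\gamma^na$. The assignment $a\mapsto\gamma a$, $b_n\mapsto b_{n+1}$ defines an automorphism $s$ of $W$. A $W$-cone over $D$ consists of arrows $u$ and $v_n$ with $jv_n=g^nu$. Then $u=jv_0$, so $gu=u$. Since $j$ is monic, all the $v_n$ are equal. Thus $s$ fixes every $W$-cone over $D$.

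By the symmetry lemma $s$ fixes the $W$-cone over $D'$ given by
$$u=\id_{D'(p)},\qquad v_n=D'(f)^{-1}D'(\varepsilon\gamma^n).$$
Hence $D'(\gamma)=\id$.

Finally let $W_0$ be free on one generator $a\in W_0(p)$. The automorphism $a\mapsto\gamma a$ fixes every $W_0$-cone over a diagram exactly when the diagram sends $\gamma$ to the identity. A second use of the symmetry lemma gives $g=D(\gamma)=\id$.
\end{proof}

\subsection{The Counting Lemma}
\label{sec:counting}

\begin{lemma}[Counting Lemma]
The subfunctor $J$ satisfies (E2).
\end{lemma}

\begin{proof}
Assume $JX\neq X$. Let $\Gamma$ and $\Gamma'$ be the automorphism groups of the diagrams $D$ and $D'$ on $C$. For each node $e$ they act on $\Sub(D(e))$ and $\Sub(D'(e))$. We write $[A]$ for the orbit of a subobject $A$.

Let $C[e]$ be obtained from $C$ by adding a node with one generating arrow to $e$ and no equations. An extension of $D$ to $C[e]$ is an arrow into $D(e)$. Two monomorphisms give isomorphic diagrams on $C[e]$ exactly when their subobjects lie in one $\Gamma$-orbit. The same holds for $D'$. By the symmetry lemma, the matching on $C[e]$ therefore gives a bijection
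$$\beta_e:\Sub(D(e))/\Gamma\longrightarrow\Sub(D'(e))/\Gamma'.$$
Composition with $j$ is a $\Gamma$-equivariant injection on subobjects, and composition with $D'(f)$ is a $\Gamma'$-equivariant bijection. Writing $j_*$ and $D'(f)_*$ for the induced maps on orbits, we obtain an injection
$$\Psi=j_*\circ\beta_c^{-1}\circ D'(f)_*^{-1}\circ\beta_d$$
of $\Sub(X)/\Gamma$ into itself. Its image omits $[X]$ because $JX\neq X$. Hence the orbits $\Psi^n[X]$ for $n\geq 0$ are pairwise distinct.

We claim that for each $A\in\Sub(X)$ the orbit $\Psi[A]$ contains a subobject $A^+\geq JA$. Add a node $p$ with an arrow $a:p\to d$. Let $D(a)$ be a monomorphism representing $A$, and extend $D'$ to match. Then $D'(a)$ represents $\beta_d[A]$. Add a node $p_1$ with an arrow $a_1:p_1\to c$. Put $D'(p_1)=D'(p)$ and $D'(a_1)=D'(f)^{-1}D'(a)$, and extend $D$ to match. Restriction to the open subframe $C\cup\{p_1\}\cong C[c]$ shows that $jD(a_1)$ is monic and represents a member $A^+$ of $\Psi[A]$.

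Now add a node $q$ with arrows $g:q\to p$ and $g_1:q\to p_1$ subject to $ag=fa_1g_1$. Let $D'$ send both $g$ and $g_1$ to the identity of $D'(p)$, and extend $D$ to match. Then $D(g)$ is a phantom into $A$, so its subobject contains $JA$. Also $D(a)D(g)=jD(a_1)D(g_1)$ factors through $A^+$. This proves the claim.

Put $A_0=X$ and $A_{n+1}=A_n^+$. By induction $A_n\geq J^nX$. The subobjects $A_n$ are pairwise distinct because $[A_n]=\Psi^n[X]$.
\end{proof}

\subsection{The Naturality Lemma}
\label{sec:natural}

A matching is only required to respect restriction to open subframes. We now show that for tame $\K$ it respects every change of frame.

\begin{lemma}[Naturality Lemma]
Suppose that $\K$ is tame. If $D\sim D'$ on $C$ and $\varphi:B\to C$ is any functor between frames, then $D\varphi\sim D'\varphi$.
\end{lemma}

\begin{proof}
By the last three lemmas $J$ is an elusive subfunctor, so it is the identity. Hence every phantom is invertible.

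Form a frame $M$ from the disjoint union of $C$ and the product category $B\times\{0\to 1\}$ by adding one arrow $(b,0)\to c$ for each arrow $\varphi(b)\to c$ of $C$. Composites involving these arrows are computed in $C$ by means of $\varphi$. Both $C$ and $B\times\{1\}$ are open in $M$. There is a functor $\pi:M\to C$ that is the identity on $C$ and sends $(b,i)$ to $\varphi(b)$.

Let $H:M\to\K$ be a partner of $D'\pi$, and let $H_i:B\to\K$ be its restriction to $B\times\{i\}$. Restriction to the two open subframes gives $H|C\cong D$ and $H_1\sim D'\varphi$. The canonical arrows $(b,0)\to(b,1)$ and $(b,0)\to\varphi(b)$ are sent to identities by $D'\pi$. Their images under $H$ are therefore phantoms, and so are invertible. These images are the components of natural transformations $H_0\to H_1$ and $H_0\to(H|C)\varphi$. Thus $D\varphi\cong H_0\cong H_1\sim D'\varphi$.
\end{proof}

\subsection{Reconstruction and the Classification Theorem}
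\label{sec:reconstruction}

What remains is a Yoneda argument. A small full subcategory $A$ of $\K$ is \emph{dense} if the functor sending $X$ to the presheaf $\K(-,X)$ on $A$ is full and faithful. A small full subcategory containing a dense one is dense \cite[Theorem 5.13]{Kelly}.

\begin{theorem}[Reconstruction Theorem]
\label{thm:reconstruction}
Let $\K$ and $\K'$ be locally small categories with small dense subcategories, and let $\K$ be well-powered and tame. For every matching between them there is an equivalence $E:\K\to\K'$, unique up to natural isomorphism, such that $D\sim ED$ for every diagram $D$.
\end{theorem}

\begin{proof}
Regard objects as diagrams on the frame with one arrow. Call small full subcategories $A\subseteq\K$ and $A'\subseteq\K'$ \emph{paired} if every object of either has a partner in the other. Any two small full subcategories can be enlarged to paired ones by adding partners.

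Let $A$ and $A'$ be paired, with inclusions $\iota$ and $\iota'$. By the naturality lemma, a partner of $\iota$ sends each object of $A$ to a partner of that object. So it can be taken in the form $\iota'\lambda$ with $\lambda:A\to A'$. In the same way there is $\rho:A'\to A$ with $\iota\rho\sim\iota'$. The naturality lemma gives
$$\iota\rho\lambda\sim\iota'\lambda\qquad\mbox{and}\qquad\iota\rho\sim\iota'\lambda\rho.$$
Comparing these with $\iota\sim\iota'\lambda$ and $\iota\rho\sim\iota'$ gives $\rho\lambda\cong\id$ and $\lambda\rho\cong\id$. So $\lambda$ is an equivalence.

Now fix paired subcategories $A$ and $A'$ that are both dense. The functors
$$N(X)=\K(-,X)\qquad\mbox{and}\qquad N'(X')=\K'(\lambda(-),X')$$
embed $\K$ and $\K'$ fully and faithfully in the category of presheaves on $A$. Suppose $D\sim D'$. Choose paired subcategories $A_1$ and $A_1'$ such that $A_1$ contains $A$ and all values of $D$, and let $\lambda_1:A_1\to A_1'$ be the equivalence constructed above. The naturality lemma gives $\lambda_1|A\cong\lambda$ and $\lambda_1D\cong D'$ as functors into $\K'$. Hence
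$$\K(a,D(c))\cong\K'(\lambda_1a,\lambda_1D(c))\cong\K'(\lambda a,D'(c))$$
naturally in $a\in A$ and in $c$. That is, $ND\cong N'D'$.

Applied to single objects, this shows that $N$ and $N'$ have the same essential image. So there is an equivalence $E$ with $N'E\cong N$. Whenever $D\sim D'$ we have $N'ED\cong N'D'$, and therefore $ED\cong D'$.

If $E_1$ is another such equivalence, then $E\iota$ and $E_1\iota$ are both partners of $\iota$. Two equivalences that are isomorphic on a dense subcategory are isomorphic.
\end{proof}

\begin{proof}[Proof of the Classification Theorem]
(a) The category of models of a Horn theory is locally finitely presentable, so it is well-powered and has a small dense subcategory \cite{AR}. Apply Theorem~\ref{thm:reconstruction} to the matching given by the matching lemma. On each rooted frame $C$ we get that $C\Vdash\Phi(D,D')$ if and only if $D'\cong ED$. By (F4) this includes the assertion about ordinary models. Every diagram extends to a rooted frame, so this property determines $E$ up to natural isomorphism.

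(b) This direction is standard and does not use tameness. Let $\mathcal{C}_T$ be the cartesian syntactic category of $T$. Its objects are formulas built from atomic formulas by finite conjunction and provably unique existential quantification, and its arrows are provably functional formulas of this kind. The category $\Mod(T)$ is equivalent to the category of finite-limit-preserving functors $\mathcal{C}_T\to\sett$ \cite[D1.4]{Elephant}. By Gabriel--Ulmer duality \cite{GU}, any equivalence $E:\Mod(T)\to\Mod(T')$ is isomorphic to composition with an equivalence $I:\mathcal{C}_{T'}\to\mathcal{C}_T$.

The functor $I$ and its quasi-inverse interpret each theory in the other. Since the theories are finite, finitely many formulas specify these interpretations and the isomorphisms for the two round trips. The finitely many statements expressing their correctness have proofs in cartesian logic, which is a fragment of intuitionistic logic. Using unique choice we obtain definable operations $F$ and $G$ that provably preserve isomorphism, and for which $G(F(x))=_\sigma x$ and $F(G(y))=_\tau y$ are provable. So $F(x)=_\tau y$ is a provable correspondence. Finite limits in $\sett^C$ are computed node by node, so $F(D)\cong ED$ on every frame.
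\end{proof}

\section{Tame and Untame Concepts}
\label{sec:tame}

This section proves Theorem~\ref{thm:tame} and then shows that Theorem~\ref{thm:reconstruction} needs a hypothesis such as tameness. In the category of models of a Horn theory the monomorphisms are the injective homomorphisms, because each carrier is represented by a free model.

\subsection{The Elementary Cases}

\begin{proof}[Proof of Theorem~\ref{thm:tame}(a)--(d)]
Let $J$ be an elusive subfunctor. By (E2) we have $JA=A$ whenever $A$ has only finitely many subobjects.

(a) Every finite induced substructure $A$ of a model $X$ is a model with finitely many subobjects. So the inclusion of $A=JA$ in $X$ factors through $JX$. Hence $JX\to X$ is surjective and reflects every relation, and is an isomorphism.

The remaining cases concern one-sorted varieties. Let $P$ be the free algebra on one generator $t$. Every element of every algebra is the image of $t$ under a homomorphism, so it suffices to show $t\in JP$. This proves (b). It also shows that \emph{a variety is tame if it has a tame subvariety containing $P$}, since $J$ restricts to an elusive subfunctor on any subvariety.

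(c) Let $X$ be a module and put $Y=X\oplus X/JX$. The first projection shows that $JY\subseteq JX\oplus X/JX$. So the automorphism $(x,y)\mapsto(x,y+\bar{x})$, where $\bar{x}$ is the class of $x$, fixes $JY$ pointwise. By (E1) it is the identity, and $JX=X$. In any variety of groups, $P$ is cyclic and the abelian members form the subvariety of $\Z/n\Z$-modules for some $n\geq 0$. For Lie rings, $P$ lies in the subvariety with zero bracket, which is that of $\Z$-modules.

(d) Let $Y=P\cup\{t'\}$ with $t'$ new, and let $r:Y\to P$ fix $P$ and send $t'$ to $t$. Define $x\cdot y=r(x)r(y)$, except that for monoids we put $1\cdot x=x\cdot 1=x$. Then $Y$ lies in the variety and $r$ is a homomorphism. The generator $t$ is not a product in $P$, apart from products with $1$ in the monoid case. So exchanging $t$ and $t'$ is an automorphism of $Y$. If $t\notin JP$ then $JY\subseteq r^{-1}(JP)$ contains neither $t$ nor $t'$, which contradicts (E1).
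\end{proof}

\subsection{The Ring Lemma}

For commutative rings we use both conditions. Let $P=\Z[t]$. Recall that $P$ is a Noetherian Jacobson ring whose residue fields at maximal ideals are finite.

\begin{lemma}[Ring Lemma]
If a subfunctor $J$ on commutative rings satisfies (E1), then there is an ideal of finite index in $P$ that is contained in $J^nP$ for every $n$.
\end{lemma}

\begin{proof}
Put $B_n=J^nP$. For $f\in B_1$ and an element $a$ of any commutative ring $R$, evaluation at $a$ shows that $f(a)\in JR$.

\emph{Step 1: some $f\in B_1$ satisfies $f\equiv t\pmod{t^2}$.} The coefficients of $t$ in members of $B_1$ form a subgroup of $\Z$. Suppose that it lies in $p\Z$ for a prime $p$. Consider the ring $Y=P\oplus\mathbb{F}_p\epsilon$ with $\epsilon^2=t\epsilon=0$. The map
$$a+b\epsilon\;\mapsto\;a+(b+a'(0))\epsilon,$$
where $a'$ is the derivative of $a$, is a nontrivial automorphism of $Y$. It fixes $B_1\oplus\mathbb{F}_p\epsilon\supseteq JY$ pointwise, contrary to (E1). So some member of $B_1$ has linear coefficient $1$, and we subtract its constant term.

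Let $d$ be the degree of $f$. If $d=1$ then every $B_n$ equals $P$, so assume $d\geq 2$. Let $\rr$ be the intersection of the finitely many maximal ideals of $P$ whose residue fields have at most $d^2$ elements. This ideal has finite index. Fix $n\geq 1$ and put $B=B_n$. We will show $\rr\subseteq B$. Let $g$ be the $n$-fold composite of $f$ with itself. Then $g\equiv t\pmod{t^2}$, and $g(a)\in B$ for every $a\in P$.

\emph{Step 2: $P$ is a finitely generated $B$-module.} Let $g$ have degree $e\geq 2$ and leading coefficient $c$. Its $(e-1)$th finite difference is $Nt$ plus a constant, where $N=e!\,c$. This difference is an integer combination of the polynomials $g(t+i)$. Substituting any $a\in P$ for $t$ gives $NP\subseteq B$.

For each prime $p$ dividing $N$, the reduction of $g$ modulo $p$ is nonconstant. Choose an integer $u_p$ and a monic nonconstant $g_p\in\Z[z]$ with $g_p(z)\equiv u_pg(z)\pmod p$. Then $m_p(z)=g_p(z)-u_pg(t)$ is a monic polynomial over $B$ with $m_p(t)\in pP$. A suitable product $m$ of powers of the $m_p$ is monic and nonconstant, and has $m(t)\in NP\subseteq B$. Hence $t$ is integral over $B$.

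\emph{Step 3: the ideal $\cc=\{b\in P:bP\subseteq B\}$ lies in no maximal ideal $\mm$ with $|P/\mm|>d^2$.} Let $\phi:P\to k=P/\mm$ be the quotient map. The polynomial $f$ is nonconstant over $k$, so
$$|f(k)|\geq|k|/d>\sqrt{|k|}.$$
Thus $f(k)$ lies in no proper subring of $k$. Since $f(B_i)\subseteq B_{i+1}$, induction gives $\phi(B_i)=k$ for all $i$. In particular $\nn=\mm\cap B$ is a maximal ideal of $B$, and $P=B+\mm$.

Let $\mm'\neq\mm$ be another maximal ideal of $P$. We claim that $\phi(\mm'\cap B_i)=k$ for all $i$. This is clear for $i=0$. Since $f(0)=0$, the polynomial $f$ maps $\mm'\cap B_i$ into $\mm'\cap B_{i+1}$. So if the claim holds for $i$, then $\phi(\mm'\cap B_{i+1})$ is an ideal of $k$ containing $f(k)\neq\{0\}$, and the claim holds for $i+1$. It follows that $\mm'\cap B\neq\nn$. Therefore $\mm$ is the only maximal ideal of $P$ containing $\nn P$.

By Step 2 the ring $P/\nn P$ is finite, so its unique maximal ideal is nilpotent. For $a\in\mm$ we have $g(a)\in\nn$ and $a-g(a)\in\mm^2$. Hence $\mm=\nn P+\mm^2$, and nilpotence gives $\mm=\nn P$. Thus $P=B+\nn P$. Nakayama's lemma, applied to the $B$-module $P/B$, gives $b\in 1+\nn$ with $bP\subseteq B$. This $b$ lies in $\cc$ and not in $\mm$.

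\emph{Step 4: $\rr\subseteq B$.} The radical of $\cc$ is an intersection of maximal ideals, so by Step 3 it contains $\rr$. Hence some power of $\rr$ lies in $\cc\subseteq B$. For $a\in\rr^i$ we have $g(a)\in B$ and $a-g(a)\in\rr^{2i}$. So $\rr^i\subseteq B+\rr^{2i}$ for all $i\geq 1$, and iterating gives $\rr\subseteq B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}(e)]
Let $J$ be an elusive subfunctor on commutative rings. By the ring lemma only finitely many subrings of $P$ contain some $J^nP$. By (E2) we have $JP=P$, so commutative rings are tame. They form a subvariety of rings that contains the free ring on one generator, so rings are tame as well.
\end{proof}

\subsection{A Cryptomorphism That Is Not a Morita Equivalence}

Let $T$ have proposition letters $p_0,p_1,p_2,\ldots$ and axioms $p_m\Rightarrow p_{m+1}$. Let $T'$ have letters $q_a,q_b,q_2,q_3,\ldots$ and axioms $q_a\Rightarrow q_2$, $q_b\Rightarrow q_2$ and $q_m\Rightarrow q_{m+1}$ for $m\geq 2$. These are Horn theories with infinitely many symbols.

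Let $L$ be the chain $0<1<2<\cdots<\infty$, and let $L'$ be obtained from it by replacing $1$ with two incomparable elements $a$ and $b$. A model of $T$ is an element $h\in L$, with $p_m$ true when $h\leq m$. In the same way a model of $T'$ is an element of $L'$. The categories of models are the opposites of $L$ and $L'$, which are not equivalent. The subfunctor $m\mapsto m+1$ shows that $T$ is not tame.

\begin{proposition}
There are substitutions of intuitionistic propositional formulas that interpret $T$ and $T'$ in each other and are provably inverse. Consequently there is a matching between the inequivalent categories $\Mod(T)$ and $\Mod(T')$.
\end{proposition}

\begin{proof}
We define the substitutions through their action on finite Kripke models, in the manner of \cite{GZ}. The set
$$R=\{(0,0),(1,a),(2,b),(\infty,\infty)\}\cup\{(m,m):m\geq 2\}\cup\{(m,m-1):m\geq 3\}$$
is closed under finite joins in $L\times L'$. For each $(m,m')\in R$ there is a bijection $\beta_{(m,m')}$ from $\{n\in L:n\geq m\}$ to $\{n'\in L':n'\geq m'\}$ that sends $m$ to $m'$ and whose graph lies in $R$. For $(0,0)$ use
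$$0,1,2,3,4,\ldots\;\mapsto\;0,a,b,2,3,\ldots$$
For $(1,a)$, and for $(m,m)$ with $m\geq 2$, send each larger $n$ to $n$. For $(2,b)$ and $(m,m-1)$ send each larger $n$ to $n-1$. In all cases send $\infty$ to $\infty$.

A Kripke model of $T$ on a finite poset is an order-reversing map $h$ into $L$. Define $h'$ by downward recursion:
$$\theta(x)=\bigvee_{y>x}(h(y),h'(y))\in R,\qquad h'(x)=\beta_{\theta(x)}(h(x)).$$
Then $h'$ is a Kripke model of $T'$. The same recursion with the inverse bijections recovers $h$ from $h'$, so $h\mapsto h'$ is a bijection on each finite poset. Write $H(x)=(h(x),h'(x))$.

Call a property of nodes \emph{definable} if, uniformly over all finite Kripke models of $T$, it is a Boolean combination of conditions ``$x$ forces $\psi$''. If a property is definable, then the condition that it holds at all $y\geq x$ is the forcing of a single formula. To see this, use conjunctive normal form and turn each clause into an implication. It follows that holding at some $y\geq x$ is also definable.

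We show by induction on finite $m$ that each condition $H(x)=(m,m')$ is definable. Consider the nodes of level $m$, meaning those with $h(x)=m$, which is a definable condition. For such a node let $\theta_0(x)$ be the join of $H(y)$ over $y>x$ with $h(y)<m$. By induction $\theta_0$ takes finitely many values, each on a definable set. Call a node $x$ of level $m$ \emph{settled} if $\theta_0(y)=\theta_0(x)$ for all $y\geq x$ of level $m$. This too is definable.

If $x$ is maximal in its level, then $H(x)=(m,\beta_{\theta_0(x)}(m))$. Otherwise $\theta(x)$ has first coordinate $m$, and $H(x)=\theta(x)$. Downward induction gives
$$H(x)=\theta_0(x)\vee\bigvee_y\,(m,\beta_{\theta_0(y)}(m)),$$
where $y$ ranges over the nodes $y\geq x$ that are maximal in level $m$. Maximal nodes are settled, and each settled node lies below a maximal one with the same value of $\theta_0$. So $y$ may instead range over the settled nodes $y\geq x$. This makes each value of $H$ on level $m$ definable.

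The condition $h'(x)\leq k$, for $k\neq\infty$, is a finite union of these conditions and is preserved upward. It is therefore the forcing of a formula in the $p_m$, which we substitute for $q_k$. The same argument, by induction over $L'$, expresses each $p_m$ in the $q_k$. The substituted axioms and the round-trip equivalences hold in all finite Kripke models of the respective theories. They are provable by the finite model property, since a model of a finite initial part of either theory extends to the whole theory by making the later letters true.

Finally, diagrams on a frame are the same as models in its Heyting algebra of open subframes. Restriction to an open subframe is a Heyting homomorphism. So the substitutions define a matching.
\end{proof}

We do not know whether Theorem~\ref{thm:main} can fail for finite Horn theories when tameness is omitted.

\section{Summary}

A constructive one-to-one correspondence between the isomorphism classes of two finite Horn theories, one of them tame, is induced by an equivalence of their categories of models. Groups, rings, lattices, partial orders and many other concepts are tame. For these concepts constructive cryptomorphism with a finite Horn theory coincides with Morita equivalence, and the homomorphisms are already determined by the classification problem.

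\end{document}
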